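\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Optimal Multiply Accelerated Value Iteration for Non-Symmetric Fixed Point Problems and Global Convergence for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study value iteration schemes of degree $d$ for the problem $x=g+Px$, where $P$ is non-symmetric with dominant eigenvalue $1-\epsilon$. Akian, Gaubert, Qu and Saadi obtained the rate $1-\epsilon^{1/d}$ when the other eigenvalues lie in a region whose radius is of order $2^{-d}$. We allow them to lie in a centered disk of any radius smaller than $1-\epsilon$. For every such disk and every $d\geq2$, we find the exact optimal rate among all schemes of degree $d$ with constant coefficients, and a scheme attaining it. For a fixed degree and disk, this rate is $1-\Omega(\epsilon^{1/d})$. The lower bound rests on a sharp Harnack inequality for rational functions of given degree. We then show that a rate $1-\Omega(\epsilon^{1/d})$ can be achieved, from any starting point, for the non-linear operators of uniformly mixing Markov decision processes and stochastic games.
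\end{abstract}

\section{Introduction}

The value of a discounted Markov decision process (MDP) is the fixed point of its dynamic programming operator $T$, see~\cite{Put}. When there is one action per state, this operator is affine, $T(x)=g+Px$, and $P$ is a nonnegative matrix with spectral radius $\gamma=1-\epsilon$. Value iteration then converges at the rate $\gamma$, which is slow for small $\epsilon$. Since $P$ usually has non-real eigenvalues, the acceleration results of convex optimization do not apply.

Akian, Gaubert, Qu and Saadi~\cite{AGQS} introduced an accelerated value iteration of degree $d$, called $d$A-VI, which combines the last $d$ values of $T$ with constant coefficients. Their main theorem~\cite[Theorem~4.3]{AGQS} says that its iteration matrix has spectral radius at most $1-\epsilon^{1/d}$ exactly when $\spec P\subset\Sigma_{\epsilon,d}\cup\{\gamma\}$, for an explicit region $\Sigma_{\epsilon,d}$. This region shrinks exponentially with $d$. Writing $\ball(z,r)$ for the closed disk of center $z$ and radius $r$, they show in~\cite[Section~4.2]{AGQS} that, for $d\geq4$,
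\begin{equation}\label{e-old}
\ball\Big(0,\frac{\gamma}{2^d+1}\Big)\subset\Sigma_{\epsilon,d}\subset\ball\Big(0,\frac{\gamma}{(2\cos(\pi/d))^d-1}\Big).
\end{equation}
They leave open the convergence of $d$A-VI for non-linear operators.

We show here that any spectral gap suffices for multiple acceleration, with no additional memory. We consider the matrices whose spectrum lies in
\[
\Omega_{\epsilon,r}:=\ball(0,\gamma r)\cup\{\gamma\},\qquad 0<r<1 .
\]
Theorem~\ref{th-main}, our main result, gives for all $d$, $r$ and $\epsilon$ the smallest rate $\rho_*$ that a scheme of degree $d$ with constant coefficients can guarantee on this class, together with an explicit optimal scheme. By Corollary~\ref{cor-size},
\[
1-\rho_*\ \geq\ \big(1-r^{2/(d+1)}\big)(\epsilon/2)^{1/d},
\qquad\text{and}\qquad 1-\rho_*\sim C_d(r)\,\epsilon^{1/d}\quad\text{as }\epsilon\to0,
\]
with an explicit constant $C_d(r)$. For $d\geq5$ and small $\epsilon$, one obtains a rate strictly better than $1-\epsilon^{1/d}$ on a set strictly larger than $\Sigma_{\epsilon,d}\cup\{\gamma\}$ (Corollary~\ref{cor-compare}). Moreover, every finite Markov chain becomes accelerable to every order (Corollary~\ref{cor-chains}).

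We next turn to non-linear problems. Theorem~\ref{th-mdp} provides a second scheme of degree $d$, which converges globally at a rate $1-\Omega(\epsilon^{1/d})$ for uniformly mixing MDPs and games. The discount factors may depend on states and actions, and no safeguard or outer policy iteration is used. Corollary~\ref{cor-davi} concerns $d$A-VI itself: it converges globally when the Dobrushin coefficient is below $1/(2^d-1)$, and this threshold cannot be raised. These results answer the open question of~\cite{AGQS} for uniformly mixing problems.

Multi-step methods for complex spectra were analyzed by conformal mapping by Niethammer and Varga~\cite{NV}. The reduction of an optimal rate to an interpolation problem for a function omitting prescribed values comes from gain margin theory~\cite{KT}. It was used in~\cite{UPS,WCJG} to prove the optimality of the heavy ball method on an interval, where a larger degree brings nothing~\cite{Sar}. In our setting the constraint on the degree is active, and it is the main difficulty. Arjevani, Shalev-Shwartz and Shamir~\cite{ASS} proved a lower bound of the form $1-O(\epsilon^{1/d})$ for stationary $d$-step methods on quadratics. So the optimality of the exponent $1/d$ is not new. To our knowledge, its attainment on an arbitrary disk and the exact value $\rho_*$ are new.

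Momentum for MDPs was proposed by Goyal and Grand-Cl\'ement~\cite{GG}, whose accelerated rates concern the evaluation of reversible policies. The non-linear result closest to ours is due to D.~Lee~\cite{Lee}. He separates the constant direction from the quotient dynamics, as we do, and shows that a sufficiently small heavy ball term strictly improves the rate under a gap condition. That result has degree two and a constant discount factor, and it does not give an improved exponent of $\epsilon$.

Our optimality statements concern schemes with constant scalar coefficients, which is the framework of~\cite{AGQS}. Methods outside this framework can be faster. For instance, deflation~\cite{Ber,LRRF} removes the dominant eigenvalue when its eigenvectors are available, and varying step sizes can annihilate an isolated eigenvalue which is known exactly.

Section~\ref{sec-schemes} defines the schemes. Section~\ref{sec-affine} solves the affine problem, and Section~\ref{sec-mdp} deals with MDPs and games.

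\section{Accelerated Value Iteration with Constant Coefficients}\label{sec-schemes}

Throughout, $d\geq2$, $0<\epsilon<1$ and $\gamma=1-\epsilon$. A \emph{scheme of degree $d$} is an iteration
\begin{equation}\label{e-scheme}
x_{k+1}=T(y_k),\qquad y_{k+1}=\sum_{j=1}^d\big(a_jy_{k+1-j}+b_jx_{k+2-j}\big),\qquad k\geq0,
\end{equation}
with real coefficients such that $\sum_j(a_j+b_j)=1$. It is initialized by $x_i=y_i=y_0$ for $i\leq0$. We encode it by
\[
A(w)=1-\sum_{j=1}^da_jw^j,\qquad B(w)=\sum_{j=1}^db_jw^j,\qquad F=B/A .
\]
Thus a scheme is a pair of real polynomials of degree at most $d$ with $A(0)=1$, $B(0)=0$ and $A(1)=B(1)$. The algorithm $d$A-VI, without damping, is the case
\begin{equation}\label{e-davi}
A=1,\qquad \gamma B(w)=1-\big(1-(1-\epsilon^{1/d})w\big)^d .
\end{equation}
Its damped versions and the heavy ball method are also of the form~\eqref{e-scheme}.

\begin{remark}
An iteration of~\eqref{e-scheme} in dimension $n$ costs one evaluation of $T$ and $O(dn)$ operations. Only $d$ vectors need to be kept between iterations: take $y_k=\xi^1_k$ and $\xi^j_{k+1}=a_jy_k+b_jT(y_k)+\xi_k^{j+1}$ for $1\leq j\leq d$, with $\xi^{d+1}_k=0$.
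\end{remark}

Let $x_*$ be the fixed point of $T$ and $z_k=y_k-x_*$. Consider the formal series $Z=\sum_{k\geq0}z_kw^k$ and $Z_T=\sum_{k\geq0}(T(y_k)-x_*)w^k$. Subtracting $y_0$ from all the vectors in~\eqref{e-scheme} gives $A\,(Z-\frac{z_0}{1-w})=B\,(Z_T-\frac{z_0}{1-w})$, that is,
\begin{equation}\label{e-gen}
Z=FZ_T+\frac{1-F}{1-w}\,z_0 .
\end{equation}

Now let $T(x)=g+Px$, where $P$ is a complex matrix of spectral radius smaller than $1$. The \emph{rate} of the scheme on $P$ is the supremum over $z_0$ of $\limsup_k\|z_k\|^{1/k}$. If $P$ is real, real vectors $z_0$ give the same supremum.

\begin{lemma}\label{l-spec}
Let $0<\rho<1$.
\begin{enumerate}
\item[(i)] If $A-\lambda B$ has no zero in $\{|w|<1/\rho\}$ for every $\lambda\in\spec P$, then the rate on $P$ is at most $\rho$.
\item[(ii)] If the rate on $P$ is at most $\rho$ and $0\neq\lambda\in\spec P$, then the rational function $F$ satisfies $F(1)=1$ and omits the value $1/\lambda$ in $\{|w|<1/\rho\}$.
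\end{enumerate}
\end{lemma}

\begin{proof}
Here $Z_T=PZ$, so $(AI-BP)Z=\frac{A-B}{1-w}z_0$. The right-hand side is a polynomial. Under the assumption of (i), $Z$ is therefore holomorphic in $\{|w|<1/\rho\}$, which gives the rate.

For (ii), take an eigenvector as $z_0$. Then $(1-w)Z=\frac{1-F}{1-\lambda F}z_0$. This function is holomorphic in $\{|w|<1/\rho\}$ and vanishes at $1$. Since $\lambda\neq1$, the claim follows.
\end{proof}

The nonzero eigenvalues of the block companion matrix of~\eqref{e-scheme} are the inverses of the zeros of the polynomials $A-\lambda B$. Hence Theorem~\ref{th-main} below also holds if the rate is measured, as in~\cite{AGQS}, by the spectral radius of this matrix.

\section{Analysis of the Optimal Scheme of Degree $d$}\label{sec-affine}

\subsection{Parameters}

Fix $0<r<1$. For $0\leq\alpha<\beta$, set
\[
\kappa=\frac{\cosh\frac{\beta+\alpha}2}{\cosh\frac{\beta-\alpha}2}
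=\frac{1+\tanh\frac\alpha2\tanh\frac\beta2}{1-\tanh\frac\alpha2\tanh\frac\beta2},
\qquad \Phi(x)=e^{(d-1)x}\cosh x,\qquad \Lambda=\frac{1-\gamma r^2}{r\epsilon}.
\]
Note that $1\leq\kappa\leq e^\alpha$ and $\Lambda>1/r$.

\begin{lemma}
There is a unique pair $0<\alpha<\beta$ such that
\begin{equation}\label{e-ab}
\kappa\,\Phi(\alpha)=1/r,\qquad \kappa\,\Phi(\beta)=\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
The equation $\Phi(\beta)=r\Lambda\Phi(\alpha)$ defines $\beta>\alpha$ as a continuous increasing function of $\alpha\geq0$. Along this curve, $\kappa\Phi(\alpha)$ increases strictly from $1$ to $\infty$.
\end{proof}

Let $\ell$ be the affine function with $\ell(\sinh\alpha)=e^\alpha$ and $\ell(\sinh\beta)=e^\beta$. Define polynomials in $s$ by
\[
E_0=1,\qquad E_1=\ell,\qquad E_{j+1}=2sE_j+E_{j-1},\qquad
D=\frac\kappa2\big(\ell E_{d-1}+E_{d-2}\big).
\]
The polynomial $D$ has degree $d$. In circuit terms, it is the inverse transmission coefficient of a lossless ladder with equal inner elements, and the next proof is the usual passivity argument. Equal-element ladders are known from Cohn's minimum loss filters~\cite{Cohn}.

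\begin{lemma}\label{l-D}
For any $0<\alpha<\beta$, we have $D(\sinh\alpha)=\kappa\Phi(\alpha)$, $D(\sinh\beta)=\kappa\Phi(\beta)$, and $|D(s)|>1$ for $\real s>0$.
\end{lemma}

\begin{proof}
At $s=\sinh x$ with $x\in\{\alpha,\beta\}$, induction gives $E_j=e^{jx}$, whence the two values. The slope of $\ell$ is positive, and
\[
\ell(0)=\frac{\sinh(\beta-\alpha)}{\sinh\beta-\sinh\alpha}=\frac1\kappa .
\]
Let $\real s>0$. Then $\real\ell>1/\kappa$ and $\real(E_{j+1}\overline{E_j})=2\real(s)|E_j|^2+\real(E_j\overline{E_{j-1}})$. So $\real(E_j\overline{E_{j-1}})>1/\kappa$ for all $j\geq1$. In particular $E_{d-1}\neq0$, and
\[
2|D|\,|E_{d-1}|\geq\kappa\real(\ell)\,|E_{d-1}|^2+\kappa\real\big(E_{d-2}\overline{E_{d-1}}\big)>|E_{d-1}|^2+1\geq2|E_{d-1}| .\qedhere
\]
\end{proof}

With $\alpha,\beta$ given by~\eqref{e-ab}, we define
\begin{equation}\label{e-rho}
\rho_*=\frac{\sinh\beta-\sinh\alpha}{\sinh\beta+\sinh\alpha}
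\end{equation}
and the real polynomials of degree at most $d$
\begin{equation}\label{e-opt}
B(w)=\frac{(1-\rho_*w)^d}{\gamma(1-r^2)}\Big[rD\Big(\frac{1+\rho_*w}{1-\rho_*w}\sinh\alpha\Big)-1\Big],
\qquad A(w)=(1-\rho_*w)^d+\gamma B(w).
\end{equation}
As in~\cite{AGQS}, the eigenvalue $\gamma$ produces a root of multiplicity $d$. The gain comes from letting $A$ be nonconstant.

\begin{theorem}\label{th-main}
Let $d\geq2$ and $\epsilon,r\in(0,1)$.
\begin{enumerate}
\item[(i)] The polynomials~\eqref{e-opt} define a scheme of degree $d$. Its rate is at most $\rho_*$ on every matrix $P$ with $\spec P\subset\Omega_{\epsilon,r}$.
\item[(ii)] For every scheme of degree $d$, the supremum of the rate over these matrices is at least $\rho_*$. The same holds for any subfamily of them whose eigenvalues form a dense subset of $\Omega_{\epsilon,r}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{th-main}}

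Part (ii) will follow from the next inequality.

\begin{proposition}\label{p-harnack}
Let $0<\alpha<\beta$, $h=\sinh\beta/\sinh\alpha$ and $\rho=(h-1)/(h+1)$. Let $\varphi$ be a rational function of degree at most $d$ such that $1<|\varphi|<\infty$ on $\ball(0,1)$. If $|\varphi(0)|\leq\kappa\Phi(\alpha)$, then $|\varphi(u)|\leq\kappa\Phi(\beta)$ for $|u|=\rho$.
\end{proposition}

Without the constraint on the degree, one only has Harnack's inequality $|\varphi(u)|\leq|\varphi(0)|^h$. The proposition is sharp: by Lemma~\ref{l-D}, consider $D(\frac{1+tu}{1-tu}\sinh\alpha)$ with $t\uparrow1$. To prove it, we split $\varphi$ into $d$ factors of degree one and follow two quantities through the factors.

We equip $\C^2$ with the form $[v,v']=v^{(1)}\overline{v'^{(1)}}-v^{(2)}\overline{v'^{(2)}}$, and call \emph{isometries} the linear maps preserving it. A vector is \emph{positive} if $[v,v]>0$, and then we write $|v|=[v,v]^{1/2}$. The isometries act transitively on the positive vectors with $|v|=1$. For positive $v,v'$, define $\theta(v,v')\geq0$ by
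\[
\cosh\theta(v,v')=\frac{|[v,v']|}{|v|\,|v'|}.
\]
This is the Poincar\'e distance between the points $v^{(2)}/v^{(1)}$ and $v'^{(2)}/v'^{(1)}$ of the unit disk, so it satisfies the triangle inequality. With $\mathbf e=(1,0)$, we have $|v^{(1)}|=|v|\cosh\theta(v,\mathbf e)$.

The following factorization is classical~\cite{Dar,Pot}. We include the short proof.

\begin{lemma}\label{l-factor}
Let $\varphi$ be a rational function of degree at most $d$ with $1<|\varphi|<\infty$ on $\ball(0,1)$. There are automorphisms $c_1,\dots,c_d$ of the unit disk, isometries $W_1,\dots,W_d$ and a positive vector $v_*$ with $|v_*|=1$ such that
\[
\varphi(u)=\big[W_d\diag(1,c_d(u))\cdots W_1\diag(1,c_1(u))\,v_*,\ \mathbf e\big].
\]
\end{lemma}

\begin{proof}
Write $\varphi=Q/\Delta$, with $\deg Q\leq d$ and $\Delta=\prod_{j=1}^d(1-\bar\zeta_ju)$, where $|\zeta_j|<1$ and $\zeta_j=0$ is allowed. By the Fej\'er--Riesz theorem, there is a polynomial $R$ such that
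\begin{equation}\label{e-FR}
\deg Q,\ \deg R\leq d,\qquad |Q|^2-|R|^2=|\Delta|^2\ \text{ for }|u|=1,\qquad Q\text{ has no zero in }\ball(0,1).
\end{equation}
We show by induction on $d\geq0$ that~\eqref{e-FR} implies $(Q,R)/\Delta=W_d\diag(1,c_d)\cdots W_1\diag(1,c_1)v_*$. The case $d=0$ is clear.

Let $\zeta=\zeta_d$ and $\sigma=R(\zeta)/Q(\zeta)$. By the maximum principle, $|R/Q|<1$ on $\ball(0,1)$. So the pair
\[
(\tilde Q,\tilde R)=(Q-\bar\sigma R,\ R-\sigma Q)/\sqrt{1-|\sigma|^2}
\]
is the image of $(Q,R)$ by an isometry, it satisfies~\eqref{e-FR}, and $\tilde R(\zeta)=0$. With the notation $Q^*(u)=u^d\overline{Q(1/\bar u)}$, we have the polynomial identity $\tilde Q\tilde Q^*-\tilde R\tilde R^*=\Delta\Delta^*$. Since $\Delta^*(\zeta)=0$, it gives $\tilde Q^*(\zeta)=0$. Hence $\tilde Q=(1-\bar\zeta u)Q_1$ and $\tilde R=(u-\zeta)R_1$, with $Q_1,R_1$ of degree at most $d-1$.

These polynomials satisfy~\eqref{e-FR} with $d-1$ and $\Delta_1=\Delta/(1-\bar\zeta u)$. Moreover $(\tilde Q,\tilde R)/\Delta=\diag(1,c_d)(Q_1,R_1)/\Delta_1$, where $c_d(u)=(u-\zeta)/(1-\bar\zeta u)$. This completes the induction.
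\end{proof}

We call a pair $(c_0,c_1)$ of points of the open unit disk \emph{admissible} if their distance equals $\frac12\log h$, the distance from $0$ to $\rho$. This means that
\begin{equation}\label{e-adm}
|1-c_0\bar c_1|=\frac{h+1}{2\sqrt h}\sqrt{(1-|c_0|^2)(1-|c_1|^2)} .
\end{equation}
A \emph{state} is a pair $(v_0,v_1)$ of positive vectors. With $\theta=\theta(v_0,v_1)$ and $z=e^{-2\theta}\in(0,1]$, we attach to it the numbers
\[
X=|v_0|\sqrt{\frac{h-z}{h-1}},\qquad Y=|v_1|\,e^{\theta}\sqrt{\frac{h-z}{h-1}} .
\]
They do not change when the same isometry is applied to $v_0$ and $v_1$. A \emph{step} replaces $v_i$ by $v_i'=\diag(1,c_i)v_i$, $i=0,1$, where $(c_0,c_1)$ is admissible. Primes will refer to the new state.

Finally, define $G(x)=G_1(x)=hx$ for $x\leq0$, and
\[
G(x)=\arsinh(h\sinh x),\qquad G_1(x)=\log\big(1+h(e^x-1)\big)\qquad\text{for }x\geq0 .
\]
Both functions have derivative $h$ at $0$ and a decreasing derivative on $[0,\infty)$. So they are concave on $\R$ and bounded above by $hx$.

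\begin{lemma}\label{l-step}
For every step, the ratios $U=X'/X$ and $V=Y'/Y$ satisfy $\log V\leq G(\log U)$. In particular, $V\leq U^h$.
\end{lemma}

\begin{proof}
Let $p=|v_0|^2/|v_0'|^2$, $q=|v_1|^2/|v_1'|^2$ and $t=V/U$. Then $p,q\in(0,1]$ and
\begin{equation}\label{e-t}
t=\sqrt{p/q}\;e^{\theta'-\theta},\qquad p(h-z)=U^{-2}(h-z').
\end{equation}
A step preserves the first coordinates, and $\log\cosh$ is $1$-Lipschitz. Therefore
\[
\sqrt{\frac pq}=\frac{\cosh\theta(v_0',\mathbf e)}{\cosh\theta(v_1',\mathbf e)}\cdot\frac{\cosh\theta(v_1,\mathbf e)}{\cosh\theta(v_0,\mathbf e)}\leq e^{\theta'+\theta},
\]
which gives $z'\leq1/t$.

Next, $[v_i',v_j']=[v_i,v_j]+(1-c_i\bar c_j)v_i^{(2)}\overline{v_j^{(2)}}$ for $i,j\in\{0,1\}$. With~\eqref{e-adm}, this yields
\[
\cosh\theta'\leq\sqrt{pq}\,\cosh\theta+\frac{h+1}{2\sqrt h}\sqrt{(1-p)(1-q)} .
\]
By~\eqref{e-t}, $\sqrt{pq}\,e^{\theta-\theta'}=p/t$ and $z'q=pz/t^2$. We multiply by $2e^{-\theta'}$ and use the arithmetic-geometric mean inequality:
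\begin{align*}
1+z'&\leq\frac pt(1+z)+(h+1)\sqrt{\frac{(1-p)(z'-pz/t^2)}h}\\
&\leq\frac pt(1+z)+\frac{h+1}2\Big(\frac{1-p}t+\frac{tz'-pz/t}h\Big).
\end{align*}
Multiplying by $2ht$ and collecting the terms in $p$, we get
\begin{align*}
(h-1)\,p(h-z)&\leq h(h+1)+(h+1)t^2z'-2ht(1+z')\\
&=(h+1-2t)(h-z')+(h+1)(t-1)^2z' .
\end{align*}
By~\eqref{e-t}, this reads
\begin{equation}\label{e-key}
(h-1)U^{-2}\leq h+1-2t+(h+1)(t-1)^2\frac{z'}{h-z'} .
\end{equation}

Suppose first that $t\geq1$. Using $z'\leq1/t$ in~\eqref{e-key} gives $U^{-2}\leq t(h-t)/(ht-1)\leq1$. So $U\geq1$, and substituting $t=V/U$ gives $V-V^{-1}\leq h(U-U^{-1})$. This is the claim.

Suppose now that $t<1$. Using $z'\leq1$ in~\eqref{e-key} gives
\[
U^{-2}\leq1+\frac2{h-1}(1-t)+\frac{h+1}{(h-1)^2}(1-t)^2\leq t^{-2/(h-1)} .
\]
Indeed, the middle expression consists of the first three terms of the binomial series of the last one in powers of $1-t$, and all the terms are positive. Hence $V\leq U^h$, which is the claim if $U\leq1$. If $U>1$, then $\log V<\log U\leq G(\log U)$.
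\end{proof}

The last factor in Lemma~\ref{l-factor} needs a separate estimate.

\begin{lemma}\label{l-last}
Consider a step and a positive vector $n$ with $|n|=1$. Then $U=|[v_0',n]|/X$ and $V=|[v_1',n]|/Y$ satisfy $\log V\leq G_1(\log U)$.
\end{lemma}

\begin{proof}
After the given step, apply an isometry sending $n$ to $\mathbf e$, and then the two steps with pairs $(0,\rho)$ and $(\rho,0)$. The resulting state is $([v_0',n]\mathbf e,[v_1',n]\mathbf e)$, and the two numbers attached to it are $UX$ and $VY$. Lemma~\ref{l-step}, used three times, gives $V\leq U^h$. This settles the case $U\leq1$.

For $U\geq1$, it suffices to prove that
\begin{equation}\label{e-nu}
\nu U-V\geq\nu-1,\qquad\text{where }\ \nu=\Big(h\,\frac{1-|c_1|^2}{1-|c_0|^2}\Big)^{1/2}\in[1,h].
\end{equation}
The bounds on $\nu$ hold because $(1-|c|^2)^{-1/2}$ is the hyperbolic cosine of the distance from $c$ to $0$. By continuity, we may assume $n^{(2)}\neq0$.

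Let $n_i=\diag(1,\bar c_i)n$, so that $[v_i',n]=[v_i,n_i]$. Put $m_i=|n_i|$, $\phi=\theta(n_0,n_1)$ and $s=|n^{(2)}|^2(1-|c_0|^2)>0$. From $[n_i,n_j]=1+|n^{(2)}|^2(1-\bar c_ic_j)$ and~\eqref{e-adm}, we obtain
\[
m_0^2=1+s,\qquad m_1^2=1+\frac{\nu^2s}h,\qquad m_0m_1\cosh\phi\leq1+\frac{h+1}{2h}\,\nu s .
\]
It follows that
\begin{equation}\label{e-prod}
(\nu m_0-m_1e^{\phi})(\nu m_0-m_1e^{-\phi})=\nu^2m_0^2+m_1^2-2\nu m_0m_1\cosh\phi\geq(\nu-1)^2 .
\end{equation}
Since $\nu m_0>m_1$, the second factor is positive, and so $\nu m_0\geq m_1e^\phi$. Exchanging the indices $0$ and $1$ replaces $\nu$ by $h/\nu$, and gives $(h/\nu)m_1\geq m_0e^\phi$. Thus $R:=\nu m_0e^\phi/m_1$ belongs to $(1,h]$.

Let $\psi=\theta(v_0,n_0)$ and $\chi=\sqrt{(h-z)/(h-1)}$. By the triangle inequality, $\theta(v_1,n_1)\leq\theta+\psi+\phi$. Hence $\chi U=m_0\cosh\psi$ and $\chi V\leq m_1e^{-\theta}\cosh(\theta+\psi+\phi)$. Using the arithmetic-geometric mean inequality, then~\eqref{e-prod}, and finally $R\leq h$, we get
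\begin{align*}
\chi(\nu U-V)&\geq\tfrac12e^{\psi}(\nu m_0-m_1e^\phi)+\tfrac12e^{-\psi}(\nu m_0-zm_1e^{-\phi})\\
&\geq\Big((\nu m_0-m_1e^{\phi})(\nu m_0-m_1e^{-\phi})\,\frac{R-z}{R-1}\Big)^{1/2}\geq(\nu-1)\chi .
\end{align*}
This proves~\eqref{e-nu}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-harnack}]
Let $|u|=\rho$. In Lemma~\ref{l-factor}, each pair $(c_j(0),c_j(u))$ is admissible. We start from the state $(v_*,v_*)$, for which $X=Y=1$. We apply Lemma~\ref{l-step} to the first $d-1$ factors, and Lemma~\ref{l-last} to the last one with $n=W_d^{-1}\mathbf e$. This gives real numbers $x_1,\dots,x_d$ such that
\[
\log|\varphi(0)|=\sum_{j=1}^dx_j,\qquad \log|\varphi(u)|\leq\sum_{j=1}^{d-1}G(x_j)+G_1(x_d).
\]
For $x\in\{\alpha,\beta\}$, the addition formula for $\cosh$ gives
\[
\kappa\cosh x-1=\sinh x\;\frac{\sinh\frac{\beta+\alpha}2}{\cosh\frac{\beta-\alpha}2}.
\]
Hence, with $\bar x=\log(\kappa\cosh\alpha)>0$,
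\[
G(\alpha)=\beta,\qquad G_1(\bar x)=\log(\kappa\cosh\beta),\qquad G'(\alpha)=G_1'(\bar x)=\mu:=\frac{h\cosh\alpha}{\cosh\beta}>0 .
\]
Bounding the concave functions $G$ and $G_1$ by their tangents at $\alpha$ and $\bar x$, we obtain
\[
\log|\varphi(u)|\leq\log(\kappa\Phi(\beta))+\mu\big(\log|\varphi(0)|-\log(\kappa\Phi(\alpha))\big)\leq\log(\kappa\Phi(\beta)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
(i) Put $u=\rho_*w$ and $s=\frac{1+u}{1-u}\sinh\alpha$. By~\eqref{e-opt}, for all $\zeta\in\C$,
\begin{equation}\label{e-char}
(1-r^2)(A-\gamma\zeta B)(w)=(1-u)^d\big[r(1-\zeta)D(s)-(r^2-\zeta)\big].
\end{equation}
At $w=0$ we have $D(s)=1/r$, so $B(0)=0$ and $A(0)=1$. At $w=1$ we have $s=\sinh\beta$ and $D(s)=\Lambda$. The bracket then vanishes for $\zeta=1/\gamma$, so $A(1)=B(1)$. Thus~\eqref{e-opt} is a scheme.

Let $|w|<1/\rho_*$. Then $\real s>0$, and $|D(s)|>1$ by Lemma~\ref{l-D}. If $\zeta=1$, the bracket in~\eqref{e-char} equals $1-r^2$. If $|\zeta|\leq r$, it is nonzero because
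\[
r^2|1-\zeta|^2-|r^2-\zeta|^2=(1-r^2)(r^2-|\zeta|^2)\geq0 .
\]
We conclude by Lemma~\ref{l-spec}(i).

(ii) Suppose that a scheme has rate at most $\rho'\in(0,\rho_*)$ on the subfamily. We have $F(0)=0$, and $F(1)=1$ by Lemma~\ref{l-spec}(ii). So $F$ is an open map to the Riemann sphere. By the same lemma, in $\{|w|<1/\rho'\}$ it omits $1/\gamma$ and a dense subset of $\{|z|\geq1/(\gamma r)\}\cup\{\infty\}$. Therefore $|\gamma rF|<1$ and $\gamma F\neq1$ in this disk. Take $\rho''\in(\rho',\rho_*)$ and set
\[
\varphi(u)=\frac{1-\gamma r^2F(u/\rho'')}{r-\gamma rF(u/\rho'')} .
\]
This function is rational of degree at most $d$, and $1<|\varphi|<\infty$ on $\ball(0,1)$. Moreover $\varphi(0)=1/r$ and $\varphi(\rho'')=\Lambda$. By Proposition~\ref{p-harnack} and~\eqref{e-ab}, $|\varphi|\leq\Lambda$ on the circle $|u|=\rho_*$. Since $\rho''<\rho_*$, the maximum principle forces $\varphi$ to be constant. This contradicts $\Lambda>1/r$.
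\end{proof}

\subsection{Size of the optimal rate}

\begin{corollary}\label{cor-size}
Let $\omega=(\epsilon/(1-\gamma r^2))^{1/d}\in(\epsilon^{1/d},1)$. Then
\begin{equation}\label{e-size}
2^{-1/d}\big(1-r^{2/(d+1)}\big)\,\omega\ \leq\ 1-\rho_*\ \leq\ 2\big(1-r^{2/(d-1)}\big)\frac{\omega}{1-\omega^2}.
\end{equation}
For fixed $d$ and $r$, we have $1-\rho_*\sim C_d(r)\,\epsilon^{1/d}$ as $\epsilon\to0$, where
\[
C_d(r)=\frac{2(1-q)}{\big((1+q)(1-r^2)\big)^{1/d}}
\]
and $q$ is the unique root in $(0,1)$ of $2q^{(d+1)/2}=r(1+q)$.
\end{corollary}

\begin{proof}
With $h=\sinh\beta/\sinh\alpha$, we have $1-\rho_*=2/(h+1)\in[1/h,2/h]$. Moreover
\[
\frac1h=e^{\alpha-\beta}\,\frac{1-e^{-2\alpha}}{1-e^{-2\beta}},\qquad
e^{d(\alpha-\beta)}=\omega^d\,\frac{1+e^{-2\beta}}{1+e^{-2\alpha}}\in[\omega^d/2,\ \omega^d],
\]
where the second identity is the quotient of the two equations~\eqref{e-ab}. In particular $e^{-\beta}\leq\omega$. The first equation of~\eqref{e-ab} gives $e^{(d-1)\alpha}\leq1/r\leq e^{(d+1)\alpha}$, and~\eqref{e-size} follows.

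As $\epsilon\to0$, $\alpha$ stays bounded and $\beta\to\infty$, so $\kappa e^{-\alpha}\to1$. Hence $\alpha$ tends to the unique positive solution $\alpha_0$ of $e^{d\alpha_0}\cosh\alpha_0=1/r$. This is the stated equation for $q=e^{-2\alpha_0}$. Since $1-\rho_*\sim2/h$, the two identities above give the equivalent.
\end{proof}

For example, $C_4(1/17)\approx1.38$, $C_4(1/2)\approx0.54$ and $C_4(0.9)\approx0.13$. By comparison, \eqref{e-old} places $\Sigma_{\epsilon,4}$ between the disks of radii $\gamma/17$ and $\gamma/3$.

\begin{corollary}\label{cor-compare}
Let $d\geq5$ and $r=\frac{12}{13}(\frac23)^d$. Then $\Sigma_{\epsilon,d}\cup\{\gamma\}$ is strictly contained in $\Omega_{\epsilon,r}$, and $\rho_*<1-\epsilon^{1/d}$ for all small enough $\epsilon$.
\end{corollary}

\begin{proof}
For $d\geq5$ we have $(2\cos(\pi/d))^d-1>1.6^d-1>\frac{13}{12}\,1.5^d$, so the inclusion follows from~\eqref{e-old}. For this value of $r$, we have $q=4/9$. Hence $C_d(r)>\frac{10}9(\frac9{13})^{1/5}>1$.
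\end{proof}

For $d=2$, the region of~\cite{AGQS} contains the segment $[0,\gamma]$, so it is not included in any $\Omega_{\epsilon,r}$. In that case the two results are complementary.

\begin{corollary}\label{cor-chains}
For every stochastic matrix $M$ there is $c>0$ such that, for all $d\geq2$ and $\epsilon\leq1/2$, some scheme of degree $d$ has rate at most $1-c\,\epsilon^{1/d}/d$ on $P=\gamma M$.
\end{corollary}

\begin{proof}
By compactness, there is $r\in(0,1)$ such that $|1+\gamma\lambda|\leq r(1+\gamma)$ for all $\gamma\in[1/2,1]$ and $\lambda\in\spec M\setminus\{1\}$. So the spectrum of $(I+P)/2$ lies in $\Omega_{\epsilon/2,r}$. A scheme of degree $d$ applied to $(I+T)/2$ is also a scheme of degree $d$ applied to $T$. It remains to use Theorem~\ref{th-main}, \eqref{e-size} and $1-r^{2/(d+1)}\geq(1-r^2)/(d+1)$.
\end{proof}

\section{Application to Markov Decision Processes}\label{sec-mdp}

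\subsection{Description of the problem}

From now on, $\|\cdot\|$ is the sup-norm of $\R^n$. Let $L$ be a subspace of $\R^n$, and let $|x|_L$ be the distance from $x$ to $L$. Let $\cM$ be a set of stochastic matrices, each of which fixes every vector of $L$. Denote by $\tau_j\geq0$ the least constant such that $|M_j\cdots M_1x|_L\leq\tau_j|x|_L$ for all $x\in\R^n$ and $M_1,\dots,M_j\in\cM$. We say that $\cM$ is \emph{uniformly mixing} if
\[
\Theta:=\sum_{j\geq1}\tau_j<\infty .
\]
When $L$ is the line of constant vectors, $\tau_1$ is the supremum of the Dobrushin coefficients of the matrices of $\cM$. If $\tau_1<1$, then $1+\Theta\leq1/(1-\tau_1)$. If $\tau_m\leq1/2$, then $1+\Theta\leq2m$.

We consider maps $T:\R^n\to\R^n$ such that, for some $\delta\in[0,1)$ and some uniformly mixing set $\cM$,
\begin{equation}\label{e-H}
\forall x,y\in\R^n,\ \exists M\in\cM,\qquad\|T(x)-T(y)-\gamma M(x-y)\|\leq\delta\epsilon\|x-y\| .
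\end{equation}
Such a map is a contraction, so it has a unique fixed point $x_*$. The main example is the operator of a game with finite action sets,
\[
T_i(x)=\max_a\min_b\Big(g_i^{ab}+\gamma_i^{ab}\sum_jM^{ab}_{ij}x_j\Big),\qquad|\gamma_i^{ab}-\gamma|\leq\delta\epsilon ,
\]
where each $(M^{ab}_{ij})_j$ is a probability vector. It is an MDP when there is only one action $b$. The difference $T_i(x)-T_i(y)$ lies between the smallest and the largest of the numbers $\gamma_i^{ab}\sum_jM_{ij}^{ab}(x_j-y_j)$, so it is a convex combination of them. Hence the inequality in~\eqref{e-H} holds with $\cM$ the convex hull of the transition matrices of the pairs of policies. By convexity, the numbers $\tau_j$ can be computed on these matrices alone.

Discount rates ranging in an interval $[\epsilon',K\epsilon']$ correspond to $\delta=(K-1)/(K+1)$. The experiments of~\cite{AGQS} have $K=2$. Condition~\eqref{e-H} also covers models made of several mixing blocks, linked by transitions of total probability at most $\delta\epsilon/2$ from each state. One then takes for $L$ the vectors which are constant on each block. The schemes below do not use $L$.

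\subsection{Parameters and convergence}

In the sup-norm, we must control sums of absolute values of coefficients, rather than a maximum on a circle. We therefore use a second family of schemes. Given $\theta_1,\dots,\theta_{d-1}\in(0,1]$, set
\[
H_j(u)=\frac{1-u}{1-(1-\theta_j)u},\qquad f(u)=1-(1-u)\prod_{j=1}^{d-1}H_j(u).
\]
On $[0,1]$, each $H_j$ decreases from $1$ to $0$. So there is a unique $\rho\in(0,1)$ with $f(\rho)=\gamma$, and it satisfies $1-\rho\geq\epsilon$. We define a scheme of degree $d$ by
\begin{equation}\label{e-robust}
A(w)=\prod_{j=1}^{d-1}\big(1-(1-\theta_j)\rho w\big),\qquad\gamma B(w)=A(w)-(1-\rho w)^d .
\end{equation}
Then $F(w)=f(\rho w)/\gamma$. If all the $\theta_j$ equal $1$, we recover $d$A-VI, see~\eqref{e-davi}.

\begin{theorem}\label{th-mdp}
There is an absolute constant $c\in(0,1/2]$ with the following property. Let $T$ satisfy~\eqref{e-H}, let $N\geq1+\Theta$, and suppose that $\epsilon\leq(1-\delta)/(20N)$. Put $\lambda=c(1-\delta)/N$, and choose $\theta_j=\lambda$ for $j\leq2$ and $\theta_j=\lambda/d$ for $j\geq3$. Then, for all $y_0\in\R^n$ and $k\geq0$, the scheme~\eqref{e-robust} satisfies
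\[
\|y_k-x_*\|\leq\frac{15}{(1-\delta)\epsilon^2}\Big(1-\frac{c(1-\delta)^2}{2d^2N}(N\epsilon)^{1/d}\Big)^k\|y_0-x_*\| .
\]
If $\delta=0$, then moreover
\begin{equation}\label{e-delta0}
\limsup_{k\to\infty}\|y_k-x_*\|^{1/k}\leq1-\frac{c}{dN}(N\epsilon)^{1/d}.
\end{equation}
\end{theorem}

For fixed $\delta$ and $d=\lceil\log(1/\epsilon)\rceil$, the geometric factor in this bound is $1-\Omega(1/(N\log^2(1/\epsilon)))$. We prove the theorem in Section~\ref{sec-proofmdp}.

\begin{remark}
If $N\geq2$ and $N\epsilon\leq2^{-d}$, the gap in~\eqref{e-delta0} is optimal among schemes of degree $d$ up to an absolute constant, even for Markov chains. Indeed, let $r=1-1/N$. Consider the matrices $M=r'C+(1-r')J$ of all sizes $n$, where $0\leq r'\leq r$, $C$ is a cyclic permutation matrix, and all the entries of $J$ equal $1/n$. They satisfy $\tau_1\leq r$, hence $1+\Theta\leq N$. The eigenvalues of the matrices $\gamma M$ are dense in $\Omega_{\epsilon,r}$. Since $\omega\leq(N\epsilon)^{1/d}\leq1/2$, Theorem~\ref{th-main}(ii) and~\eqref{e-size} show that the worst-case rate of any scheme is at least $1-O((N\epsilon)^{1/d}/(dN))$.
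\end{remark}

\subsection{Proof of Theorem~\ref{th-mdp}}\label{sec-proofmdp}

For a power series, $\|\cdot\|_1$ denotes the sum of the absolute values of the coefficients. We put $\tilde f(u)=f(u)-u$ and $\eta=\|\tilde f\|_1$. The next result is a small gain argument with exponential weights, as in~\cite{HL}. To handle variable discount factors, we project on $L$ by limits of products of transition matrices. These are the absolute probability sequences of the theory of inhomogeneous chains~\cite{Sen}.

\begin{proposition}\label{p-gain}
Let $T$ satisfy~\eqref{e-H}, and let $\theta_1,\dots,\theta_{d-1}\in(0,1]$ be such that $\eta\Theta<1$. For $t\in(\rho,1)$, set
\[
S=\frac{1+\eta}{\gamma(1-\eta\Theta)}\Big(\frac{1+\eta\Theta}{1-f(t)}+2(1+\Theta)\Big).
\]
If $\delta\epsilon S<1$, then the scheme~\eqref{e-robust} satisfies
\[
\|y_k-x_*\|\leq\frac{S}{(1-\rho)(1-\delta\epsilon S)}\Big(\frac\rho t\Big)^k\|y_0-x_*\| .
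\]
\end{proposition}

\begin{proof}
Let $\hat z_k=\rho^{-k}z_k$. By~\eqref{e-H}, there are matrices $M_k\in\cM$ such that
\[
\rho^{-k}(T(y_k)-x_*)=\gamma v_k+e_k,\qquad v_k=M_k\hat z_k,\qquad\|e_k\|\leq\delta\epsilon\|\hat z_k\| .
\]
We identify a series with its sequence of coefficients, extended by zero to negative indices, and write $*$ for convolution. Putting $w=u/\rho$ in~\eqref{e-gen} gives
\begin{equation}\label{e-rec}
\hat z_k=v_{k-1}+(\tilde f*v)_k+\phi_k,\qquad\phi=\gamma^{-1}(f*e+p\,z_0),\qquad p(u)=\rho\,\frac{f(\rho)-f(u)}{\rho-u}.
\end{equation}
Since $\|(\rho^j-u^j)/(\rho-u)\|_1\leq1/(1-\rho)$, we have $\|p\|_1\leq(1+\eta)/(1-\rho)$.

Fix an integer $K\geq0$. For a sequence $x$, write $\|x\|_t=\sum_{k\leq K}t^k\|x_k\|$ and $|x|_t=\sum_{k\leq K}t^k|x_k|_L$. Then
\begin{equation}\label{e-phi}
\|\phi\|_t\leq\frac{1+\eta}\gamma\Big(\delta\epsilon\|\hat z\|_t+\frac{\|z_0\|}{1-\rho}\Big).
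\end{equation}

\emph{Distance to $L$.} Iterating~\eqref{e-rec} gives $v_k=\sum_{j\leq k}M_k\cdots M_j\big((\tilde f*v)_j+\phi_j\big)$. So $|v|_t\leq\Theta(\eta|v|_t+\|\phi\|_t)$. Hence
\begin{equation}\label{e-quot}
|v|_t\leq\frac{\Theta}{1-\eta\Theta}\|\phi\|_t,\qquad
|\hat z|_t\leq(1+\eta)|v|_t+\|\phi\|_t\leq\frac{1+\Theta}{1-\eta\Theta}\|\phi\|_t .
\end{equation}

\emph{Component in $L$.} The matrices $M_i$ are nonexpansive and fix $L$, and $|M_i\cdots M_kx|_L\to0$ as $i\to\infty$. So $(M_i\cdots M_kx)_i$ is a Cauchy sequence. Its limit $\Pi_kx$ defines a nonexpansive linear projection $\Pi_k$ onto $L$, with $\Pi_{k+1}M_k=\Pi_k$. Subtracting from $x$ a nearest point of $L$, we see that
\[
\|x-\Pi_kx\|\leq2|x|_L,\qquad\|\Pi_kx-\Pi_jx\|\leq2|x|_L .
\]
Let $m_k=\Pi_k\hat z_k=\Pi_{k+1}v_k$. Applying $\Pi_k$ to~\eqref{e-rec} yields
\[
m=f*m+\chi,\qquad\chi_k=\sum_{j=1}^k\tilde f_j\,(\Pi_k-\Pi_{k-j+1})v_{k-j}+\Pi_k\phi_k .
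\]
The series
\[
\frac1{1-f(u)}=\frac1{1-u}\prod_{j=1}^{d-1}\Big(1+\frac{\theta_ju}{1-u}\Big)
\]
has nonnegative coefficients. Therefore, by~\eqref{e-quot},
\begin{equation}\label{e-m}
\|m\|_t\leq\frac{\|\chi\|_t}{1-f(t)}\leq\frac{2\eta|v|_t+\|\phi\|_t}{1-f(t)}\leq\frac{1+\eta\Theta}{1-\eta\Theta}\cdot\frac{\|\phi\|_t}{1-f(t)} .
\end{equation}

Finally, $\|\hat z\|_t\leq\|m\|_t+2|\hat z|_t$. Together with~\eqref{e-phi}, \eqref{e-quot} and~\eqref{e-m}, this gives
\[
\|\hat z\|_t\leq S\Big(\delta\epsilon\|\hat z\|_t+\frac{\|z_0\|}{1-\rho}\Big).
\]
Since $(t/\rho)^K\|z_K\|\leq\|\hat z\|_t<\infty$, the result follows.
\end{proof}

\begin{lemma}\label{l-eta}
There is an absolute constant $C_0\geq1$ such that, if $0<\lambda\leq1/2$, $\theta_j=\lambda$ for $j\leq2$ and $\theta_j=\lambda/d$ for $j\geq3$, then $\eta\leq C_0\lambda$.
\end{lemma}

\begin{proof}
Let $W_j=H_1\cdots H_j$. Since $(1-u)(1-H_j)=\theta_juH_j$, a telescoping sum gives
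\[
\tilde f=(1-u)(1-W_{d-1})=u\sum_{j=1}^{d-1}\theta_jW_j .
\]
As $\sum_j\theta_j\leq3\lambda$, it suffices to bound $\|W_j\|_1$ by an absolute constant. We have $\|W_1\|_1=2$, so let $j\geq2$.

For $|u|=1$ and $s=|1-u|>0$, we have $|1-(1-\theta_i)u|^2=\theta_i^2+(1-\theta_i)s^2$. Since $\theta_i\leq1/2$, it follows that
\[
|H_i|\leq\min\Big(e^{\theta_i},\frac s{\theta_i}\Big),\qquad|1-H_i|\leq\frac{\sqrt2\,\theta_i}s,\qquad\Big|\frac{H_i'}{H_i}\Big|\leq\frac{\sqrt2\,\theta_i}{s^2}.
\]
Below, $C$ denotes various absolute constants. Because $\theta_1=\theta_2=\lambda$, we get $|W_j|\leq C\min(1,s^2/\lambda^2)$, and then
\[
|W_j-1|\leq C\min(1,\lambda/s),\qquad\lambda|W_j'|\leq C\min(1,\lambda^2/s^2).
\]
Write $W_j-1=\sum_mp_mu^m$. Parseval's identity gives $\sum_m(1+\lambda^2m^2)p_m^2\leq C\lambda$. Moreover $\sum_{m\geq0}(1+\lambda^2m^2)^{-1}\leq C/\lambda$. As in the usual proof of Carlson's inequality, the Cauchy--Schwarz inequality now gives $\sum_m|p_m|\leq C$.
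\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-mdp}]
Take $c=1/(20C_0)$ and put $x=(1-\delta)/20$. By Lemma~\ref{l-eta} and the assumption on $\epsilon$, the numbers $\eta$, $\eta\Theta$, $\epsilon$ and $\epsilon(1+\Theta)$ are all at most $x$. The equation $f(\rho)=\gamma$ gives
\[
(1-\rho)^d=\epsilon\prod_j\big(1-(1-\theta_j)\rho\big)\geq\epsilon\prod_j\theta_j\geq\epsilon\lambda^{d-1}d^{-d},
\]
so that
\begin{equation}\label{e-gap}
1-\rho\geq\frac{c(1-\delta)}{dN}(N\epsilon)^{1/d}.
\end{equation}
If $\delta=0$, Proposition~\ref{p-gain} applies to every $t\in(\rho,1)$. Letting $t\to1$ proves~\eqref{e-delta0}.

In general, let $\sigma=((1+\delta)/2)^{1/d}$ and define $t$ by $1-t=\sigma(1-\rho)$. Since $t>\rho$,
\[
1-f(t)=\frac{(1-t)^d}{\prod_j(1-(1-\theta_j)t)}\geq\sigma^d(1-f(\rho))=\frac{1+\delta}2\,\epsilon .
\]
Consequently,
\[
\epsilon S\leq\frac2{1+\delta}\cdot\frac{(1+x)(1+3x)}{(1-x)^2}\leq\frac2{(1+\delta)(1-6x)}\leq3 .
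\]
As $2\delta/(1+\delta)\leq1-10x$, we also get $\delta\epsilon S\leq(1-10x)/(1-6x)\leq1-4x$. So Proposition~\ref{p-gain} applies. Since $1-\rho\geq\epsilon$, its prefactor is at most $3/(4x\epsilon^2)=15/((1-\delta)\epsilon^2)$. Finally,
\[
1-\frac\rho t\geq t-\rho=(1-\sigma)(1-\rho)\geq\frac{1-\delta}{2d}(1-\rho),
\]
and we conclude by~\eqref{e-gap}.
\end{proof}

\subsection{Global convergence of $d$A-VI}

Proposition~\ref{p-gain} also applies to the unmodified algorithm of~\cite{AGQS}.

\begin{corollary}\label{cor-davi}
Let $T$ satisfy~\eqref{e-H} with $\tau_1<1/(2^d-1)$, and run $d$A-VI from any $y_0$.
\begin{enumerate}
\item[(i)] If $\delta=0$, then $\limsup_k\|y_k-x_*\|^{1/k}\leq1-\epsilon^{1/d}$.
\item[(ii)] There is $\delta_0>0$, depending only on $d$ and $\tau_1$, such that this upper limit is at most $1-\epsilon^{1/d}/2$ whenever $\delta\leq\delta_0$ and $\epsilon\leq1/2$.
\end{enumerate}
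Conversely, for every $\tau\in(1/(2^d-1),1)$, there is a two-state chain $M$ with Dobrushin coefficient $\tau$ such that $d$A-VI diverges on $P=\gamma M$, from some $y_0$, for all small enough $\epsilon$.
\end{corollary}

\begin{proof}
Here $f(u)=1-(1-u)^d$, $\rho=1-\epsilon^{1/d}$ and $\eta=2^d-2$. So $\eta\Theta\leq\eta\tau_1/(1-\tau_1)<1$. For (i), let $t\to1$ in Proposition~\ref{p-gain}. For (ii), take $1-t=(1-\rho)/2$. Then $1-f(t)=2^{-d}\epsilon$, so $\epsilon S$ is bounded in terms of $d$ and $\tau_1$. Moreover $\rho/t\leq1-\epsilon^{1/d}/2$.

For the converse, take the symmetric stochastic $2\times2$ matrix with eigenvalues $1$ and $-\tau$, and let $z_0$ be an eigenvector for $-\tau$. The polynomial $1+\tau f(u)$ equals $1$ at $0$ and $1-\tau(2^d-1)<0$ at $-1$. So it has a zero $u_0\in(-1,0)$, which does not depend on $\epsilon$. As in the proof of Lemma~\ref{l-spec}, $Z$ has a pole at $u_0/\rho$. This point lies in the open unit disk when $\epsilon$ is small, and then $(z_k)$ is unbounded.
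\end{proof}

\section{Conclusion}

We showed that acceleration of order $d$ only requires a gap between the dominant eigenvalue and the rest of the spectrum. For each gap and each degree, we found the best scheme with constant coefficients and its exact rate. We also obtained global convergence at a rate $1-\Omega(\epsilon^{1/d})$ for uniformly mixing Markov decision processes and games. Two questions remain. The first is to find the exact optimal rate when the dominant eigenvalue is replaced by a small disk. The second is to decide whether multiple acceleration of non-linear problems persists when only the optimal policies are assumed to mix.

\end{document}
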